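\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[textwidth=6.1in,textheight=9in,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\bB}{\mathbb B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diam}{\operatorname{diam}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Choice of Gauge Realizes Every Implicit Bias\\in Deep ReLU Networks}
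\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large network can fit its training data in many ways, and its usefulness depends on which fit gradient descent selects. We show that this selection can be prescribed arbitrarily by rescaling neurons at initialization, an operation that changes neither the network's function nor any activation pattern. Take a sufficiently wide, fully connected ReLU network with at least three hidden layers and independent Gaussian parameters, and take any continuous rule that maps training sets to interpolating functions. With high probability there is one rescaling, chosen without the data, after which small-step gradient descent converges to the output of that rule, to a prescribed accuracy, on all nondegenerate training sets. The training predictions follow nearly the same curve whichever rule is chosen. Other rescalings make stochastic gradient descent reproduce any continuous online algorithm step by step. Both results follow from a property of the random network: every differentiable model is approximated, together with its gradient, by the response of the output to a few biases. Two hidden layers do not suffice. These theorems give no bound on the width. For one known training set, polynomial width suffices to prescribe finitely many test predictions.
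\end{abstract}

\section{Introduction}
Overparameterized networks can interpolate arbitrary labels, so a small training loss says little about their predictions elsewhere \citep{zhang2017}. Those predictions are set by the implicit bias of training, the map that sends a dataset to the function at which gradient descent stops. Which properties of the initial network determine this map?

Two lines of work give very different pictures. From Gaussian initialization, a wide network trained with small steps performs regression with one fixed kernel \citep{jacot2018,lee2019}. From weights designed for the purpose, gradient steps can carry out an arbitrary learning algorithm \citep{finn2018,abbe2020}. It is tempting to attribute the difference to what the neurons compute. The designed networks contain encoders, memory and logic, while the random network contains generic features.

The rescaling symmetry of ReLU networks lets us test this explanation. Scaling up the incoming parameters of a neuron and scaling down its outgoing weights leaves everything it passes to the next layer unchanged. A choice of these factors is called a gauge. \citet{wang2026} proves that, among duplicate students in a shallow network, the gauge can decide which one acquires a teacher feature. In that setting the final predictor is the same in the gauges being compared. We ask how much of the final predictor, as a function of the data, the gauge can control.

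We prove that in a deep network it controls all of it. Fix any continuous interpolating learning rule. A wide Gaussian network with three or more hidden layers has, with high probability, a gauge in which ordinary gradient descent implements that rule to any desired accuracy (Theorem~\ref{thm:rule}). The gauge is chosen once and works for all datasets that satisfy a mild nondegeneracy condition. On the Boolean cube, for example, one gauge learns every parity by Gaussian elimination. A second gauge of the same network fits the same data along nearly the same loss curve and predicts the opposite label at every unseen point. Consequently, no gauge-invariant description of the initial network, however detailed, determines how it will generalize.

The proof has three parts. A gauge with only two distinct values freezes every parameter except the biases of a chosen group of neurons. The output, viewed as a function of these biases, is approximately a Gaussian random field of full support, so some group approximates any model we specify. Finally, we build a model that is exactly linear at the training inputs and that recognizes the dataset from its own parameters. It can then place any function on the rest of the domain without affecting training.

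The same approach makes stochastic gradient descent follow an arbitrary online algorithm. We also show that three hidden layers is the least depth at which either result holds on every domain. The constructions use extreme scale factors and very large widths. They describe what the gauge can do, and they make no claim about typical gauges.

\section{Related work}
\paragraph{Rescaling and training.} Rescaling can damage optimization \citep{neyshabur2015}, change the sharpness of a minimum \citep{dinh2017}, speed up feature learning \citep{kunin2024}, and improve conditioning \citep{lebeurrier2026}. It is equivalent to a restricted family of per-edge learning rates \citep[Proposition~8]{leroy2026}. Our use of a large imbalance to separate fast from slow parameters follows \citet{wang2026}.

\paragraph{Initialization and implicit bias.} In linear networks and single-neuron models, the scale and shape of the initialization select an implicit regularizer from an explicit family \citep{woodworth2020,azulay2021}. Even a single ReLU neuron need not have a nontrivial regularizer \citep{vardi2021}, and adversarial initializations can lead to poor interpolants \citep{liu2020}. We show that one rescaling orbit of a deep network already approximates any prescribed interpolating rule.

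\paragraph{Universality of gradient-based learning.} The closest results are those of \citet{finn2018}, \citet{abbe2020} and \citet{abbe2021}. They simulate general learning algorithms by a prescribed number of gradient steps of a prescribed size, starting from designed weights. The last two do so with polynomial size for efficient algorithms, which we do not. From these papers we borrow the idea of recording the data in parameters and decoding them in the forward pass. \citet{finn2018} also use a model that is linear while the gradient is taken and arbitrary afterward. Here the weights are random, only the gauge is chosen, and the main theorem concerns the limit of training for all small step sizes.

\paragraph{Structure inside random networks.} Pruning a random network \citep{malach2020} or setting only its biases \citep{williams2024} can approximate a target function. As in those arguments, we search a wide layer for favorable neurons. We need them to approximate an entire parametrized family and its derivatives. The limit we use is a variant of the Gaussian process limit of wide networks \citep{hanin2023}.

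\section{Theory}
We first describe how a gauge acts on gradient descent. We then state the main result and the property of random networks behind it, and close with online learning and the roles of depth and width.

\paragraph{Notation.} The input domain $\cX\subset\R^d$ is compact. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm of a vector or a function on $\cX$, and $[t]_+$ or $t_+$ for the coordinatewise positive part. ``With high probability'' means with probability tending to one as the width $m$ tends to infinity, all else being fixed.

\subsection{Rescaling and learning rates}
Consider $L$ hidden layers of width $m$,
\begin{equation}
 h^0(x)=x,\qquad g^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=[g^\ell]_+,\qquad f_\Theta(x)=a^\top h^L(x).
\end{equation}
The initial parameters $\Theta_0$ are independent centered Gaussians. Entries of $W^1$ have variance $1/d$, all other weights have variance $1/m$, and biases have variance one. Write $f_0=f_{\Theta_0}$. Gradients are computed by backpropagation, with any fixed value in $[0,1]$ for the ReLU derivative at zero.

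A \emph{gauge} $\rho$ assigns a number $\rho_v>0$ to each hidden neuron. Set $\rho_v=1$ for the inputs, the output, and the constant node that supplies the biases. The rescaled network $\rho\cdot\Theta$ has parameter $(\rho_v/\rho_u)\theta_e$ on the edge $e=(u\to v)$, and $f_{\rho\cdot\Theta}=f_\Theta$. A gradient step of size $\eta$ on the rescaled network, written in the original coordinates, is
\begin{equation}
\label{eq:rates}
 \theta_e\leftarrow\theta_e-\eta\,(\rho_u/\rho_v)^2\,\partial_e\cL(\Theta).
\end{equation}

Let $L\ge3$ and let $J$ be an ordered set of $K$ neurons in layer $L-1$. For $M\ge1$, take
\begin{equation}
\label{eq:gauge}
 \rho_v=M^{-2}\quad(v\in J),\qquad \rho_v=M^{-1}\quad\text{for every other hidden neuron}.
\end{equation}
The factor in \eqref{eq:rates} equals $M^4$ for the biases in $J$ and is at most $M^2$ for every other parameter. This uses $L\ge3$, since the weights entering $J$ must come from a hidden layer. Write the biases in $J$ as their initial values plus $\sqrt m\,t$, with $t\in\R^K$. Collect the other parameters in $\vartheta$, and denote the output by $F(t,\vartheta,x)$. With $\eta=\tau m/M^4$, one step gives
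\begin{equation}
\label{eq:split}
 t\leftarrow t-\tau\nabla_t\cL,\qquad \|\Delta\vartheta\|\le\tau mM^{-2}\|\nabla_\vartheta\cL\|.
\end{equation}
For large $M$, training the whole network is therefore close to training $t$ alone. Our universality theorems use only gauges of the form \eqref{eq:gauge}.

\subsection{Prescribing the limit of gradient descent}
A \emph{dataset} is a nonempty finite set $S=\{(x_i,y_i)\}_{i=1}^n\subset\cX\times\R$ with distinct inputs. Its loss is $\cL_S(\Theta)=\frac12\sum_i(f_\Theta(x_i)-y_i)^2$. A \emph{learning rule} $A$ assigns to each dataset a function $A(S)\in C(\cX)$ with $A(S)(x_i)=y_i$. For each $n$, we require $A(S)$ to depend continuously on the examples in the supremum norm. No linearity, variational principle or computability is assumed.

Call $S$ \emph{$\gamma$-regular} if
\begin{equation}
 \|x_i-x_j\|\ge\gamma\quad(i\ne j),\qquad \gamma\le|y_i-f_0(x_i)|\le1/\gamma .
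\end{equation}
Some condition on the residuals is necessary, because gradient descent does not move when they all vanish. The condition is mild. Each $f_0(x)$ has a nondegenerate Gaussian limit, so a dataset drawn independently of $\Theta_0$ is $\gamma$-regular with probability tending to one as $m\to\infty$ and then $\gamma\to0$.

\begin{theorem}
\label{thm:rule}
Let $L\ge3$, let $A$ be a learning rule, and let $\gamma,\varepsilon\in(0,1)$. With high probability there are a gauge $\rho$ and a number $\eta_0>0$ such that the following holds for every $\gamma$-regular dataset $S$ and every $\eta\in(0,\eta_0]$. Run gradient descent with step $\eta$ on $\cL_S$ from $\rho\cdot\Theta_0$, updating all parameters, and let $f_k$ be the predictor after $k$ steps.
\begin{enumerate}[label=(\roman*),nosep]
\item The loss tends to zero geometrically. The parameters converge and stay in a bounded set that does not depend on $S$ or $\eta$.
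\item The limiting predictor satisfies $\|f_\infty-A(S)\|_\infty\le\varepsilon$.
\item With $\tau=\eta/(4\eta_0)$, for all $i$ and $k$,
\[
 \bigl|\,y_i-f_k(x_i)-(1-\tau)^k\,(y_i-f_0(x_i))\,\bigr|\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

The gauge depends on $\Theta_0$ and on the rule, but not on $S$. By a union bound, one draw of $\Theta_0$ serves any finite list of rules. The curve in (iii) does not involve $A$, so the training predictions do not reveal, at accuracy $\varepsilon$, which rule is being run. On a finite domain, both continuity and regularity can be dropped.

\begin{corollary}
\label{cor:finite}
Let $L\ge3$ and $\varepsilon>0$, and let $\cX$ and $\mathcal Y\subset\R$ be finite. Let $A$ be any map from datasets with labels in $\mathcal Y$ to functions on $\cX$ that fit them. With high probability there are $\rho$ and $\eta_0$ for which (i)--(iii) hold for all such datasets and all $\eta\in(0,\eta_0]$.
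\end{corollary}

For the example in the introduction, take $\cX=\{\pm1\}^d$ and let $A$ return a consistent parity whenever one exists. The second rule agrees with $A$ on the training inputs and with $-A$ elsewhere.

\subsubsection{Why a random network contains the rule}
A \emph{model} is a continuous function $\Phi:\R^K\times\cX\to\R$ whose gradient $\nabla_t\Phi$ exists and is jointly continuous. We say that $J$ \emph{carries} $\Phi$ with range $R$ and accuracy $\delta$ if there is a closed ball $\cU$ of positive radius about the initial $\vartheta$ such that, for all $t\in[-R,R]^K$, $\vartheta\in\cU$, $x\in\cX$ and $j\le K$,
\begin{equation}
\label{eq:carry}
 |F(t,\vartheta,x)-\Phi(t_+,x)|\le\delta,\qquad
 |\partial_jF(t,\vartheta,x)-s_j\,\partial_j\Phi(t_+,x)|\le s_j\delta .
\end{equation}
Here $s_j\in[0,1]$ is the ReLU derivative of the $j$th neuron of $J$ at $x$, and we also require $s_j=1$ when $t_j\ge0$ and $s_j=0$ when $t_j\le-1$. The positive part appears because a neuron switches off when its bias is pushed down.

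\begin{theorem}
\label{thm:carry}
Let $L\ge3$, let $\Psi$ be a model with $\Psi(0,\cdot)=0$, and let $R,\delta>0$. With high probability some set of $K$ neurons in layer $L-1$ carries $f_0+\Psi$ with range $R$ and accuracy $\delta$.
\end{theorem}

A bias shift of order $\sqrt m$ moves every preactivation in the last hidden layer by order one, so the output responds nonlinearly. For disjoint groups of neurons, these responses converge to $Y+Z^1,Y+Z^2,\ldots$, where the Gaussian fields $Z^\nu$ are independent and identically distributed. Each $Z^\nu$ has positive probability of lying near any target, in value and in gradient. Among enough groups, one is close to $\Psi$ (Appendix~\ref{app:carry}).

It remains to find a model whose implicit bias is $A$. We start with a linear model built from localized features. Its parameters move along a segment from $0$ to a point $t^\star(S)$ that determines $S$. Near this point we add the difference between $A(S)$ and the linear predictor. The difference vanishes at the training inputs, so it can be cut off around them at little cost. The correction then has no effect on the loss or its gradient along the trajectory. Appendix~\ref{app:rule} shows that the errors in \eqref{eq:carry} do not accumulate over infinitely many steps.

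\subsection{Online algorithms}
With a suitable constant step size, the gauge can also prescribe every intermediate predictor, and these predictors need not fit the data. We use the logistic loss $\log(1+e^{-yf})$. Its derivative never vanishes, so no regularity condition is needed.

\begin{theorem}
\label{thm:online}
Let $L\ge3$, $T\ge1$ and $\varepsilon\in(0,1)$, and let $A_n:(\cX\times\{\pm1\})^n\to C(\cX)$ be continuous for $1\le n\le T$. With high probability there are a gauge $\rho$ and a step size $\eta$ such that, for every sequence of $T$ examples, single-example gradient descent on the logistic loss from $\rho\cdot\Theta_0$ satisfies
\[
 \bigl\|f_n-A_n\bigl((x_1,y_1),\ldots,(x_n,y_n)\bigr)\bigr\|_\infty\le\varepsilon\qquad(1\le n\le T).
\]
\end{theorem}

For instance, $A_n$ may be the predictor after $n$ steps of Adam on a transformer with smooth activations and a fixed initialization.

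\subsection{Depth and width}
Shallower networks obey a constraint that no gauge removes.

\begin{proposition}
\label{prop:depth}
Let $L\le2$, with arbitrary widths and parameters, and suppose $x^\top x'=-1$. A gradient step on the single example $(x,y)$ changes the prediction at $x'$ by a nonnegative multiple of $r$, where $-r$ is the derivative of the loss with respect to the prediction at $x$. Consequently, Theorems~\ref{thm:rule} and~\ref{thm:online} fail for $L\le2$ on every domain containing such a pair, including the unit ball.
\end{proposition}

Our proofs give no bound on the width needed to implement a whole rule. If the training set is known when the gauge is chosen, a polynomial number of neurons is enough.

\begin{proposition}
\label{prop:width}
Let $L\ge2$. Fix the first $L-1$ layers and points $z_1,\ldots,z_N$, and let the last hidden layer have $m'$ neurons initialized as above. Let $\alpha,\delta,\lambda\in(0,1)$. Suppose that the matrix $\Sigma_{kl}=h^{L-1}(z_k)^\top h^{L-1}(z_l)/m$ satisfies $\Sigma\succeq\lambda I$ and $\Sigma_{kk}\le\bar q$. There is $C=C(\bar q)$ such that, if $m'\ge(N/(\alpha\lambda))^C\log(2/\delta)$, the following holds with probability at least $1-\delta$.

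Let $\mathcal I\subset\{1,\ldots,N\}$ and $v\in\R^N$ be such that $\Delta=(v_k-f_0(z_k))_k$ satisfies $\max_{k,l\in\mathcal I}(\Delta_k-\Delta_l)\ge\alpha\|\Delta\|>0$. For every $\varepsilon>0$ there is a gauge in which gradient descent on $\{(z_k,v_k):k\in\mathcal I\}$, with any sufficiently small step, converges to a predictor within $\varepsilon$ of $v$ at all $N$ points.
\end{proposition}

\section{Conclusion}
In a wide random ReLU network with three hidden layers, the gauge alone can select any continuous interpolating rule as the limit of gradient descent. A guarantee about implicit bias that holds at all large widths and in every gauge must therefore hold, up to arbitrarily small error, for every such rule. Any more informative theory has to use the relative scales of the initial weights. We do not know whether polynomial width and a data-independent gauge suffice for every efficiently computable rule.

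\clearpage
\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendix~\ref{app:carry} proves that a random network carries every model. Appendix~\ref{app:rule} constructs the model for a learning rule and follows gradient descent to convergence. Appendix~\ref{app:online} treats online algorithms, and Appendix~\ref{app:limits} proves the results on depth and width. Constants denoted by $C$ may change from line to line.

\section{Differentiable models inside a random network}
\label{app:carry}
We use two published results.

\paragraph{Central limit theorem.} The following is a special case of \citet[Theorem~2.11.9]{vdvw1996}. For each $m$, let $V_{m1},\ldots,V_{mm}$ be i.i.d.\ centered processes on a fixed compact subset of a Euclidean space. Suppose that their covariances converge pointwise, that $\E\sup|V_{m1}|^4\le C$, and that
\begin{equation}
\label{eq:bracket}
 \E\sup_{z,z'\in\cC}|V_{m1}(z)-V_{m1}(z')|^2\le C\diam\cC
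\end{equation}
for every subset $\cC$. Then $m^{-1/2}\sum_iV_{mi}$ converges weakly in the supremum norm to a centered Gaussian process with continuous paths.

\paragraph{Support of a Gaussian measure.} The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace \citep[Theorem~3.6.1]{bogachev1998}. By Hahn--Banach, it is the whole space unless a nonzero continuous linear functional vanishes almost surely.

\medskip
We also use a standard estimate. Let $G$ be a centered Gaussian process on $\cX$ with $\E(G(x)-G(x'))^2\le B^2\|x-x'\|^2$. Sudakov--Fernique comparison with a linear process, followed by Gaussian concentration, gives
\begin{equation}
\label{eq:osc}
 \E\sup_{x,x'\in\cC}|G(x)-G(x')|^4\le C(B,d)\,(\diam\cC)^4 .
\end{equation}

\subsection{The lower layers}
We need the lower layers to separate inputs and to supply many neurons that are active on the whole domain. Put $q_m^\ell(x,x')=h^\ell(x)^\top h^\ell(x')/m$ for $1\le\ell\le L$.

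\begin{lemma}
\label{lem:lower}
The kernels $q_m^\ell$ converge pointwise in probability to deterministic kernels $q^\ell$. These satisfy $q^\ell(x,x)>0$, and $q^\ell(x,x)-2q^\ell(x,x')+q^\ell(x',x')>0$ for $x\ne x'$. There is a constant $B$ such that, for each fixed $N'$, the following holds with high probability. Every $h^\ell/\sqrt m$ is $B$-Lipschitz and bounded by $B$ on $\cX$, and at least $N'$ neurons of layer $L-1$ satisfy
\begin{equation}
\label{eq:active}
 1\le g_j^{L-1}(x)\le B\qquad\text{for all }x\in\cX .
\end{equation}
\end{lemma}

\begin{proof}
Set $q^0(x,x')=x^\top x'/d$. Given one layer, the preactivations in the next are i.i.d.\ Gaussian processes. Chebyshev's inequality and induction give convergence to
\[
 q^\ell(x,x')=\E\,[G(x)+c]_+[G(x')+c]_+,
\]
where $G$ has covariance $q^{\ell-1}$ and $c\sim\mathcal N(0,1)$ is independent of $G$. If $G(x)\ne G(x')$ almost surely, the two factors are positive and distinct whenever $c$ is large. This proves the strict inequalities by induction.

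With high probability $\|W^1\|\le2\sqrt m$, $\|W^\ell\|\le3$ for $\ell\ge2$, and $\|b^\ell\|\le2\sqrt m$. These imply the bounds on $h^\ell$. Condition on the first $L-2$ layers. By \eqref{eq:osc} and Markov's inequality, $\|g_j^{L-1}-b_j^{L-1}\|_\infty\le C$ with probability at least $1/2$. Independently, $b_j^{L-1}\in[C+1,C+2]$ with fixed positive probability. These events are independent over $j$, and together they imply \eqref{eq:active} once $B\ge2C+2$.
\end{proof}

\subsection{The Gaussian limit}
Fix $N$ and condition on the first $L-1$ layers. By the subsequence criterion for convergence in probability and bounded convergence, we may treat these layers as a deterministic sequence satisfying the conclusions of Lemma~\ref{lem:lower}. Let $\cJ$ consist of the first $NK$ neurons satisfying \eqref{eq:active}, divided into groups $J_1,\ldots,J_N$ of size $K$. For neuron $i$ of the last hidden layer, put
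\[
 G_i(x)=\sum_{j\notin\cJ}W^L_{ij}h_j^{L-1}(x),\qquad c_i=b_i^L,\qquad
 \xi_i=\sqrt m\,(W^L_{ij})_{j\in\cJ},\qquad \alpha_i=\sqrt m\,a_i .
\]
These objects are independent. The last three are standard Gaussian, and the covariance of $G_i$ tends to $q^{L-1}$. Let $Q=[0,R+1]^K$. For $u=(u^1,\ldots,u^N)\in Q^N$, define
\begin{align*}
 H_m(u,x)&=m^{-1/2}\sum_i\alpha_i\,[G_i(x)+c_i+\xi_i^\top u]_+,\\
 D_m(u,x)&=m^{-1/2}\sum_i\alpha_i\,\xi_i\,\1\{G_i(x)+c_i+\xi_i^\top u>0\}.
\end{align*}
Thus $H_m(u,x)$ is the output when the neurons in $\cJ$ have activations $\sqrt m\,u$.

Let $G$ be a continuous centered Gaussian process with covariance $q^{L-1}$. Let $c\in\R$ and $\xi=(\xi^1,\ldots,\xi^N)\in\R^{NK}$ be standard Gaussian, with $G,c,\xi$ independent. Let $\mathsf X$ be the isonormal process over their joint law, that is, a linear isometry from its $L^2$ space to centered jointly Gaussian variables.

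\begin{lemma}
\label{lem:clt}
The pair $(H_m,D_m)$ converges weakly, in the supremum norm on $Q^N\times\cX$, to the continuous process
\[
 H(u,x)=\mathsf X\bigl([G(x)+c+\xi^\top u]_+\bigr),\qquad
 D(u,x)=\mathsf X\bigl(\xi\,\1\{G(x)+c+\xi^\top u>0\}\bigr).
\]
Moreover, $\|f_0-H_m(0,\cdot)\|_\infty\to0$ in probability.
\end{lemma}

\begin{proof}
The summands are centered, and their suprema have bounded fourth moments by \eqref{eq:osc}. Their covariances converge because the underlying Gaussian vectors converge in law and $c$ has a density. Let $\omega$ be the oscillation of $G_i(x)+\xi_i^\top u$ over a set $\cC$. By \eqref{eq:osc}, $\E\omega^2\le C(\diam\cC)^2$, which gives \eqref{eq:bracket} for $H_m$. The indicator in $D_m$ is nonconstant on $\cC$ only if $c_i$ lies in an interval of length $\omega$ determined by $(G_i,\xi_i)$. For $D_m$, the left side of \eqref{eq:bracket} is therefore at most $\E[\|\xi_i\|^2\omega]\le C\diam\cC$. The central limit theorem applies.

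By \eqref{eq:active}, $f_0(x)=H_m(u,x)$ for some $u$ with $\|u\|_\infty\le B/\sqrt m$. The last claim follows because the limit is uniformly continuous.
\end{proof}

Let $\bB$ be the space of functions $\Psi$ on $Q\times\cX$ with $\Psi(0,\cdot)=0$ and jointly continuous $\nabla_t\Psi$. It is a separable Banach space under the norm $\sup\|\nabla_t\Psi\|$, which also controls $\sup|\Psi|$. Put
\[
 \psi^\nu_{t,x}=[G(x)+c+t^\top\xi^\nu]_+-[G(x)+c]_+,\qquad
 \bar\psi_{t,x}=\E[\psi^\nu_{t,x}\mid G,c],
\]
and define $Y(t,x)=\mathsf X(\bar\psi_{t,x})$ and $Z^\nu(t,x)=\mathsf X(\psi^\nu_{t,x}-\bar\psi_{t,x})$. If $u^\nu=t$ and all other blocks of $u$ vanish, then
\begin{equation}
\label{eq:decomp}
 H(u,x)-H(0,x)=(Y+Z^\nu)(t,x),\qquad D^\nu(u,x)=\nabla_t(Y+Z^\nu)(t,x),
\end{equation}
where $D^\nu$ is the $\nu$th block of $D$.

As in Lemma~\ref{lem:clt}, the mean-square gradients of $Y$ and $Z^\nu$ have increments whose variance is at most a constant times the distance. By Dudley's criterion they have continuous versions, and integration in $t$ makes $Y$ and $Z^\nu$ Gaussian elements of $\bB$. The vectors $\xi^\nu$ are independent given $(G,c)$, so the families $\bar\psi,\psi^1-\bar\psi,\ldots,\psi^N-\bar\psi$ are mutually orthogonal. Hence $Y,Z^1,\ldots,Z^N$ are independent. The $Z^\nu$ share one law, and neither this law nor that of $Y$ depends on $N$.

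\subsection{Full support}
The common field $Y$ cannot be changed by selecting a group. The next lemma shows that the remaining field can compensate for it and supply any target.

\begin{lemma}
\label{lem:support}
The law of $Z^1$ gives positive probability to every open ball in $\bB$.
\end{lemma}

\begin{proof}
Write $\xi$ for $\xi^1$. By the Hahn--Banach and Riesz theorems, a continuous linear functional on $\bB$ has the form $\Xi(\Psi)=\int\nabla_t\Psi^\top\dd\mu$, where $\mu$ is a finite $\R^K$-valued measure on $Q\times\cX$. Suppose $\Xi(Z^1)=0$ almost surely. We must show that $\Xi=0$.

Fubini's theorem gives $\Xi(Z^1)=\mathsf X(V-\E[V\mid G,c])$, where
\[
 V(G,c,\xi)=\int\1\{G(x)+c+\xi^\top t>0\}\,\xi^\top\dd\mu(t,x).
\]
Since $\mathsf X$ is an isometry, $V$ agrees almost surely with a function of $(G,c)$. The law of $c$ is equivalent to Lebesgue measure. Thus, for $\zeta\in C_c^\infty(\R)$ and almost every $G$, the quantity
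\[
 \int_\R V(G,c,\xi)\,\zeta'(-c)\dd c=\int\zeta\bigl(G(x)+\xi^\top t\bigr)\,\xi^\top\dd\mu(t,x)
\]
is almost everywhere constant in $\xi$. The right side is continuous in $(G,\xi)$ and vanishes at $\xi=0$. It therefore vanishes for all $\xi$ and all $G$ in the support $\mathcal G\subset C(\cX)$ of the process. For a given $(G,\xi)$, choose $\zeta$ equal to the exponential on the range of its argument. This yields
\[
 \Xi\bigl(e^{G(x)}(e^{\xi^\top t}-1)\bigr)=0\qquad(G\in\mathcal G,\ \xi\in\R^K).
\]

The set $\mathcal G$ is a linear space, and it separates points by Lemma~\ref{lem:lower}. The span of the functions $e^G$ is thus a point-separating algebra containing the constants. By Stone--Weierstrass, $e^G$ may be replaced by any $\varphi\in C(\cX)$. Differentiating in $\xi$ at zero shows that $\Xi$ annihilates $\varphi(x)$ times any nonconstant monomial in $t$. For $\Psi\in\bB$, the Bernstein polynomials of $\Psi(\cdot,x)$ on $Q$ are finite sums of such products. Their gradients converge to $\nabla_t\Psi$ uniformly in $(t,x)$, because $\nabla_t\Psi$ is uniformly continuous. Hence $\Xi(\Psi)=0$.
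\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carry}]
Given $Y$, each $Y+Z^\nu$ lies within $\delta/4$ of $\Psi$, in value and gradient, with the same positive probability. These events are conditionally independent, so the probability that one occurs tends to one as $N\to\infty$. Apply Lemma~\ref{lem:clt}, \eqref{eq:decomp} and the portmanteau theorem. With probability tending to one as $m\to\infty$ and then $N\to\infty$, some $\nu$ satisfies
\begin{equation}
\label{eq:close}
 |H_m(u,x)-f_0(x)-\Psi(u^\nu,x)|\le\delta/2,\qquad
 \|D_m^\nu(u,x)-\nabla_t\Psi(u^\nu,x)\|\le\delta/2
\end{equation}
for all $x$ and all $u\in Q^N$ whose entries outside block $\nu$ are at most $B/\sqrt m$. Take $J=J_\nu$.

For $t\in[-R,R]^K$, the activations in $J$ correspond to $u_j=[g_j^{L-1}(x)/\sqrt m+t_j]_+$, where $g_j^{L-1}$ is the initial preactivation. This is within $B/\sqrt m$ of $[t_j]_+$. For large $m$, replacing $u^\nu$ by $t_+$ in the arguments of $\Psi$ and $\nabla_t\Psi$ in \eqref{eq:close} costs at most $\delta/8$. For a small ball $\cU$, the first inequality in \eqref{eq:carry} then follows by continuity, and the conditions on $s_j$ follow from \eqref{eq:active}.

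The backpropagated derivative is $\partial_jF=s_j\sqrt m\sum_ia_iW^L_{ij}s_i^L$, where $s_i^L$ is the ReLU derivative of neuron $i$ in the last hidden layer. At the initial $\vartheta$ it equals $s_j$ times the $j$th entry of $D_m^\nu$, apart from terms with zero preactivation. It remains to control the derivatives $s_i^L$ that are ambiguous or that change on $\cU$.

For any $K+d+1$ neurons $i$, the vector $(g_i^L-c_i)_i$ is a Lipschitz function of $(t,x)\in[-R,R]^K\times\cX$ that does not involve the biases $c_i$. Its image is Lebesgue null. Almost surely, for each of the $N$ groups, at most $K+d$ of the $g_i^L$ therefore vanish at any one point $(t,x)$. By compactness there is $\beta>0$ such that at most $K+d$ of them lie in $[-\beta,\beta]$ at any point. Shrink $\cU$ so that no preactivation moves by more than $\beta$. The exceptional terms then change $\partial_jF$ by at most
\[
 s_j\,(K+d)\,m^{-1/2}\max_i|\alpha_i|\,\|\xi_i\|,
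\]
which is at most $s_j\delta/8$ with high probability. Shrinking $\cU$ again makes the effect of the changes in $a$ and $W^L$ at most $s_j\delta/8$. This proves \eqref{eq:carry}.
\end{proof}

The models constructed below depend on the initial function. We therefore need the following form of the theorem.

\begin{corollary}
\label{cor:adapt}
Assign to every $\bar f\in C(\cX)$ a model $\Phi$ with $\Phi(0,\cdot)=\bar f$, a range $R$, and an accuracy $\delta$. With high probability there is an $\bar f$ whose model is carried, with its range and accuracy, by some $J$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:clt}, $f_0$ converges in law in $C(\cX)$. Countably many open balls with centers $\bar f$ and radii $\delta(\bar f)/2$ cover this separable space, and finitely many of them have limiting probability as close to one as desired. Apply Theorem~\ref{thm:carry} to the corresponding models $\Phi-\bar f$ with accuracy $\delta/2$.
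\end{proof}

\section{Convergence to a prescribed learning rule}
\label{app:rule}
Fix $\bar f\in C(\cX)$. Let $\cD$ be the set of datasets with $\gamma$-separated inputs whose residuals $r_i^\star=y_i-\bar f(x_i)$ satisfy $\gamma/2\le|r_i^\star|\le2/\gamma$. Their sizes are bounded, so $\cD$ is a finite union of compact sets of tuples.

\subsection{A model that is linear on the training inputs}
Choose a finite $\gamma/10$-net $\{z_a\}$ of $\cX$ and a number $B_0>\max_\cX\|x\|$. Put $\varphi_a(x)=[\gamma/5-\|x-z_a\|]_+$. List the functions $\varphi_a(x)$ and $\varphi_a(x)(x^{(l)}+B_0)$, where $x^{(l)}$ ranges over the coordinates of $x$, and normalize the list to a unit vector $p(x)$. The map $p$ is continuous and nonnegative. It is injective, since ratios of its entries recover $x$. Each entry is supported on a set of diameter less than $\gamma/2$. Define
\[
 P(x)=(p(x),-p(x))\in\R^K,\qquad t^\star(S)=\sum_i[r_i^\star P(x_i)]_+ .
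\]
For $S\in\cD$ the vectors $P(x_i)$ have disjoint supports. Hence $P(x_i)^\top t^\star(S)=r_i^\star$ and $\|t^\star(S)\|\ge\gamma/2$.

\begin{lemma}
\label{lem:model}
There are $\beta>0$ and a model $\Phi$ with $\Phi(0,\cdot)=\bar f$ such that, for every $S\in\cD$, we have $\|\Phi(t^\star(S),\cdot)-A(S)\|_\infty\le\varepsilon/2$ and
\begin{equation}
\label{eq:linear}
 \Phi(t,x_i)=\bar f(x_i)+P(x_i)^\top t
\end{equation}
for every input $x_i$ of $S$ and every $t$ within distance $\beta$ of the segment $[0,t^\star(S)]$.
\end{lemma}

\begin{proof}
Suppose $\lambda t^\star(S)=t^\star(S')$ for $S,S'\in\cD$ and $\lambda\in[0,1]$. Then $\lambda>0$. Subtracting the second half of each vector from the first gives $\lambda\sum_ir_i^\star p(x_i)=\sum_kr_k'p(x_k')$, where $r_k'$ are the residuals of $S'$. Each side is a sum of nonzero vectors with disjoint supports. Every term therefore shares a nonzero coordinate with a term on the other side, and sharing forces $\|x_i-x_k'\|<\gamma/2$. By separation this pairs the terms bijectively, with $\lambda r_i^\star p(x_i)=r_k'p(x_k')$. Since $p$ is injective and takes values in nonnegative unit vectors, $x_i=x_k'$ and $\lambda r_i^\star=r_k'$. Thus $S$ and $S'$ have the same inputs, and $S=S'$ if $\lambda=1$.

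Put $E_S=A(S)-\bar f-P(\cdot)^\top t^\star(S)$. This function depends continuously on $S$ and vanishes at the inputs of $S$. The family $\{E_S\}$ is compact, hence equicontinuous. Choose $\beta_1>0$ so that $|E_S|\le\varepsilon/4$ within distance $2\beta_1$ of the inputs of $S$. Multiplying by a continuous cutoff gives a function $\widetilde E_S$ that vanishes within distance $\beta_1$ of these inputs and satisfies $\|\widetilde E_S-E_S\|_\infty\le\varepsilon/4$.

By compactness and the first paragraph, there is $\beta\in(0,\gamma/2)$ with the following property. If $\|\lambda t^\star(S)-t^\star(S')\|\le2\beta$, then every input of $S$ is within $\beta_1$ of an input of $S'$, and if also $\lambda=1$, then $\|E_S-E_{S'}\|_\infty\le\varepsilon/4$. Cover $t^\star(\cD)$ by finitely many open balls of radius $\beta$ with centers $t^\star(S_l)$. Take smooth functions $\chi_l\ge0$, supported in these balls, that sum to one on $t^\star(\cD)$. Set
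\[
 \Phi(t,x)=\bar f(x)+P(x)^\top t+\sum_l\chi_l(t)\widetilde E_{S_l}(x).
\]
No ball contains the origin, so $\Phi(0,\cdot)=\bar f$. At $t^\star(S)$ the sum is an average of functions within $\varepsilon/2$ of $E_S$. Finally, if $t$ is within $\beta$ of $[0,t^\star(S)]$ and $\chi_l(t)\ne0$, then $\widetilde E_{S_l}$ vanishes at every input of $S$. This gives \eqref{eq:linear}.
\end{proof}

\subsection{Gradient descent in the network}
The network only approximates this model, and a neuron whose bias is pushed down may switch off. We show that the coordinates needed to fit the data stay active and that the others contribute little.

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Assign to $\bar f$ the model of Lemma~\ref{lem:model}, the range $R=4K/\gamma$, and a small accuracy $\delta$. Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\cX$ and $\gamma$. The smallness required of $\delta$ depends also on $\beta$, $\Phi$ and $\varepsilon$, but not on $S$ or the step size. By Corollary~\ref{cor:adapt}, we may assume that $J$ carries one of these models. Then $\|f_0-\bar f\|_\infty\le\delta\le\gamma/2$, so every $\gamma$-regular dataset lies in $\cD$.

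Use the gauge \eqref{eq:gauge} and set $\eta_0=m/(4M^4)$, so that $\tau\le1/4$. Let $(t^k,\vartheta^k)$ be the iterates, and put $r_i^k=y_i-f_k(x_i)$ and $\varsigma_i=\operatorname{sign}r_i^\star$. On $[-R,R]^K\times\cU$, the output is Lipschitz in the parameters and its backpropagated gradient is bounded. By \eqref{eq:split}, we can fix $M$ so large that a step from this set satisfies
\begin{equation}
\label{eq:slow}
 \|\vartheta^{k+1}-\vartheta^k\|\le\tau\|r^k\|_\infty\,\frac{\gamma}{2K}\,\operatorname{radius}(\cU),
\end{equation}
and that a displacement of this step's length within $\cU$ changes no output by more than $\tau\delta\|r^k\|_\infty$.

We prove two statements by induction on $k$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $l\le k$, we have $(t^l,\vartheta^l)\in[-R,R]^K\times\cU$, and $t_+^l$ is within $\beta/2$ of $[0,t^\star(S)]$.
\item For $l<k$, we have $r_i^{l+1}=(1-\tau\kappa_i^l)\,r_i^l+O(\tau\delta\|r^l\|_\infty)$ with $\kappa_i^l\in[1/K,2]$.
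\end{enumerate}
Both hold for $k=0$. Assume they hold for $k$.

\emph{Residuals.} By (b), for small $\delta$,
\begin{equation}
\label{eq:decay}
 \|r^l\|_\infty\le\gamma^{-1}\bigl(1-\tau/(2K)\bigr)^l\qquad(l\le k).
\end{equation}
Write $\omega_l=\min\{\tau l,1\}$. For $l\le k+1$, the sum $\tau\sum_{l'<l}\|r^{l'}\|_\infty$ is at most $\min\{2K/\gamma,C\omega_l\}$. Unrolling (b) gives
\[
 \varsigma_ir_i^l=|r_i^0|\prod_{l'<l}(1-\tau\kappa_i^{l'})+e_i^l,\qquad
 |e_i^l|\le C\tau\delta\sum_{l'<l}(1-\tau/K)^{l-1-l'}\|r^{l'}\|_\infty .
\]
The first term is at least $\gamma(1-2\tau)^l$, and $\tau\sum_{l'<l}|e_i^{l'}|\le C\delta\omega_l$. Define $\Lambda_i^l=\tau\sum_{l'<l}\varsigma_ir_i^{l'}$. For $l\le k+1$ we obtain
\begin{equation}
\label{eq:sums}
 c\,\omega_l\le\Lambda_i^l\le C,\qquad \tau\sum_{l'<l}[-\varsigma_ir_i^{l'}]_+\le C\delta .
\end{equation}

\emph{Parameters.} By (a), \eqref{eq:carry} and \eqref{eq:linear}, for $l\le k$,
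\begin{equation}
\label{eq:step}
 t_j^{l+1}-t_j^l=\tau\sum_ir_i^l\,s_{ij}^l\,P_j(x_i)+O(\tau\delta\|r^l\|_\infty),
\end{equation}
where $s_{ij}^l$ is the ReLU derivative of neuron $j$ at $x_i$. At most one term of the sum is nonzero. For small $\delta$, summing \eqref{eq:step} and \eqref{eq:slow} shows that $(t^{k+1},\vartheta^{k+1})\in[-R,R]^K\times\cU$.

Call $j$ \emph{leading} if $\varsigma_iP_j(x_i)\ge\sqrt\delta$ for some $i$. As long as a leading coordinate has been nonnegative, its ReLU derivatives have been one, so
\[
 t_j^l=|P_j(x_i)|\Lambda_i^l+O(\delta\omega_l)\ge(c\sqrt\delta-C\delta)\,\omega_l\ge0 .
\]
By induction on $l$, this holds for all $l\le k+1$. If $j$ is not leading and $P_j(x_i)\ne0$, the main term in \eqref{eq:step} is at most $\tau(\sqrt\delta\,|r_i^l|+[-\varsigma_ir_i^l]_+)$. By \eqref{eq:sums}, every nonleading coordinate satisfies $t_j^l\le C\sqrt\delta$. Therefore
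\[
 t_+^l=\sum_i\Lambda_i^l\,[\varsigma_iP(x_i)]_++O(\sqrt\delta)\qquad(l\le k+1).
\]
For $l\le k$, inserting this into \eqref{eq:carry} and \eqref{eq:linear} gives
\begin{equation}
\label{eq:resid}
 \varsigma_ir_i^l=|r_i^\star|-\Lambda_i^l+O(\sqrt\delta).
\end{equation}
Hence $\Lambda_i^{l+1}=(1-\tau)\Lambda_i^l+\tau|r_i^\star|+O(\tau\sqrt\delta)$. With $\lambda_l=1-(1-\tau)^l$, we conclude that
\begin{equation}
\label{eq:track}
 \Lambda_i^l=\lambda_l|r_i^\star|+O(\sqrt\delta),\qquad t_+^l=\lambda_l\,t^\star(S)+O(\sqrt\delta)\qquad(l\le k+1).
\end{equation}
This proves (a) for $k+1$.

\emph{The next residual.} On the segment from $t^k$ to $t^{k+1}$, leading coordinates are nonnegative and the others are at most $C\sqrt\delta$. The positive part of every point on it is thus within $O(\sqrt\delta)$ of $[0,t^\star(S)]$, where \eqref{eq:linear} applies. Along this segment $F(\cdot,\vartheta^k,x_i)$ is piecewise affine, and backpropagation gives its derivative except at finitely many points. Integrating \eqref{eq:carry} yields
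\[
 F(t^{k+1},\vartheta^k,x_i)-F(t^k,\vartheta^k,x_i)=\sum_j\bigl(\bar s_{ij}P_j(x_i)+O(\delta)\bigr)(t_j^{k+1}-t_j^k),
\]
where $\bar s_{ij}\in[0,1]$ is the average ReLU derivative on the segment. Substitute \eqref{eq:step}, use the disjoint supports, and add the effect of the change in $\vartheta$. This gives the recursion in (b) at $l=k$, with
\[
 \kappa_i^k=\sum_j\bar s_{ij}\,s_{ij}^k\,P_j(x_i)^2\le2 .
\]
Its error constant comes only from \eqref{eq:carry}, $K$ and the size of $S$, so it does not grow during the induction. Since $\|p(x_i)\|=1$, some $j$ has $\varsigma_iP_j(x_i)\ge K^{-1/2}$. This coordinate is leading, so $\kappa_i^k\ge1/K$. The induction is complete.

By \eqref{eq:decay} the loss decays geometrically, and the increments in \eqref{eq:slow} and \eqref{eq:step} are summable. Together with (a), this proves (i). By \eqref{eq:track}, $t_+^\infty=t^\star(S)+O(\sqrt\delta)$. Now \eqref{eq:carry}, Lemma~\ref{lem:model} and uniform continuity of $\Phi$ on $[0,R]^K\times\cX$ give (ii) for small $\delta$. Equations \eqref{eq:resid} and \eqref{eq:track} give (iii).
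\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
For each set of inputs, extend the predictions at the remaining points continuously from labels in $\mathcal Y$ to real labels. Predict the given labels at the inputs themselves. This defines a learning rule, to which Theorem~\ref{thm:rule} applies for every $\gamma$. Each $f_0(x)$ converges in law to $\mathcal N(0,q^L(x,x))$, and $q^L(x,x)>0$. The probability that all datasets with labels in $\mathcal Y$ are $\gamma$-regular therefore tends to one as $m\to\infty$ and then $\gamma\to0$.
\end{proof}

\section{Online algorithms}
\label{app:online}
The model writes each example into a fresh block of parameters. We use two copies of it. The first step pushes one copy into the interior of the positive orthant and switches the other off.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Fix $\bar f\in C(\cX)$ and write $\tilde x=(1,x)$. Let $B_1-1$ bound $\|\bar f\|_\infty$ and all the predictors produced by $A_1,\ldots,A_T$, and put $\varrho_0=(1+e^{B_1})^{-1}$. At a prediction $f$ with $|f|\le B_1$, the negative derivative of the loss is $y\varrho$, where $\varrho=(1+e^{yf})^{-1}\in[\varrho_0,1]$.

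Each copy has coordinates $w=(w_0,w_1,\ldots,w_T)$, with $w_0\in\R$ and $w_n\in\R^{d+1}$ for $n\ge1$. Let $U$ be an orthogonal matrix whose first column has equal positive entries. Choose $C_0$ so large that every entry of $Uw$ is at least $2$ whenever $w_0\ge C_0\varrho_0$ and $\|w_n\|\le2\max_\cX\|\tilde x\|$ for all $n\ge1$. Take a smooth function $\chi$ that equals $0$ on $\|w_n\|\le\varrho_0/4$ and $1$ on $\|w_n\|\ge\varrho_0/2$. Define
\[
 \pi_0=1-\chi(w_1),\qquad \pi_n=\chi(w_n)\bigl(1-\chi(w_{n+1})\bigr)\quad(1\le n<T),\qquad \pi_T=\chi(w_T).
\]

Fix $\varsigma\in\{\pm1\}$ and consider histories with $y_1=\varsigma$. The tuples
\[
 (\varrho_1\tilde x_1,\ y_2\varrho_2\tilde x_2,\ \ldots,\ y_n\varrho_n\tilde x_n),\qquad \varrho_k\in[\varrho_0,1],
\]
form a compact set on which the history is a continuous function of the tuple. A smooth partition of unity gives a model $\widehat A_n^\varsigma(w_1,\ldots,w_n,x)$ with bounded gradient that is within $\varepsilon/4$ of $A_n-\bar f$ on this set. For $\Gamma\ge1$, define $\Psi^\varsigma$ by
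\[
 \Psi^\varsigma(\Gamma Uw,x)=\Gamma^2\Bigl[\varsigma\,\pi_0\,(C_0w_0+\tilde x^\top w_1)+\sum_{n=1}^{T-1}\pi_n\,\tilde x^\top w_{n+1}\Bigr]+\sum_{n=1}^T\pi_n\widehat A_n^\varsigma .
\]
For $t=(t^{(1)},t^{(-1)})$, put $\Phi(t,x)=\bar f(x)+\Psi^{1}(t^{(1)},x)+\Psi^{-1}(t^{(-1)},x)$. Then $\Phi(0,\cdot)=\bar f$.

Consider first the ideal dynamics, with $\tau=1$, predictor $\Phi(t_+,\cdot)$, and negative coordinates frozen. In the coordinates $w$, a step adds $y\varrho\,\Gamma^{-2}\nabla_w\Phi$. The first step sends copy $\varsigma$ to $\varsigma y_1\varrho_1(C_0,\tilde x_1,0,\ldots,0)$. All entries of $t^{(-y_1)}$ are then at most $-2$, and this copy contributes nothing afterward. We claim that after $n$ steps the other copy satisfies
\[
 w_0=C_0\varrho_1,\qquad (w_1,\ldots,w_n)=(\varrho_1\tilde x_1,y_2\varrho_2\tilde x_2,\ldots,y_n\varrho_n\tilde x_n)+O(\Gamma^{-2}),\qquad w_k=0\quad(k>n),
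\]
with $\varrho_k\in[\varrho_0,1]$ and a constant independent of $\Gamma$ and the history.

At such a state, for large $\Gamma$, all entries of $t^{(y_1)}$ are at least $2$. In a neighborhood of the state, $\pi_n=1$ and every other $\pi_k$ vanishes. The predictor is $\bar f+\widehat A_n^{y_1}$, which is within $\varepsilon/2$ of $A_n$. If $n<T$, it follows that $\varrho_{n+1}\in[\varrho_0,1]$. The next step writes $y_{n+1}\varrho_{n+1}\tilde x_{n+1}$ into $w_{n+1}$, changes $w_1,\ldots,w_n$ by $O(\Gamma^{-2})$, and changes nothing else. This proves the claim. Fix such a $\Gamma$, and choose $R$ so that all ideal iterates lie in $[-R+1,R-1]^K$.

Suppose $J$ carries $\Phi$ with range $R$ and accuracy $\delta$. Use the gauge \eqref{eq:gauge} and $\eta=m/M^4$, with $M$ so large that $\vartheta$ cannot leave $\cU$ in $T$ steps taken from $[-R,R]^K\times\cU$. Both trajectories start at $t=0$, where every $s_j$ is one. Afterward every ideal coordinate has magnitude at least $2$. At any point within distance one of it, $s_j$ is one for the positive coordinates and zero for the negative ones. By \eqref{eq:carry}, uniform continuity of $\Phi$ and $\nabla_t\Phi$ on compact sets, and induction over the $T$ steps, the iterates and predictors approach the ideal ones as $\delta\to0$. The bound is uniform in the history and the network. Choose $\delta$ so that the predictors differ by at most $\varepsilon/2$, and apply Corollary~\ref{cor:adapt}.
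\end{proof}

\section{Depth and width}
\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
The first-layer update has the form $\Delta W^1=vx^\top$, $\Delta b^1=v$. Thus $\Delta g^1(x')=(x^\top x'+1)v=0$. Also $\Delta a_i=\eta r\,h_i^L(x)$. If $L=2$, then
\[
 \Delta g_i^2(x')=\eta r\,a_i\,s_i\,\bigl(h^1(x)^\top h^1(x')+1\bigr),
\]
where $s_i\ge0$ is a ReLU derivative. Since the ReLU is nondecreasing, $a_i\Delta h_i^L(x')$ is a nonnegative multiple of $r$ for either depth. The same is then true of
\[
 \Delta f(x')=\sum_i\Delta a_i\,\bigl(h_i^L(x')+\Delta h_i^L(x')\bigr)+\sum_ia_i\,\Delta h_i^L(x').
\]

After one logistic step, the prediction at $x'$ is therefore at least as large for $y=1$ as for $y=-1$, in every gauge. Theorem~\ref{thm:online} fails for the map $A_1(x,y)\equiv-y$.

For Theorem~\ref{thm:rule}, take a rule with $A(\{(z,y)\})(w)=y\,(1-2\|w-z\|/\|x'-x\|)$ on single examples and Gaussian kernel interpolation on larger datasets. Choose $b\ge1$ so that $|f_0(x)|\le b/2$ with probability at least $1/2$ for all large $m$, and let $\gamma=1/(2b)$. On this event both datasets $\{(x,\pm b)\}$ are $\gamma$-regular. If (i) holds, one step changes $f(x)$ by at most $C\eta|r|$, so the residual never changes sign when $\eta$ is small. The limiting prediction at $x'$ is then at least $f_0(x')$ for the label $b$ and at most $f_0(x')$ for the label $-b$. This contradicts (ii), which requires values within $\varepsilon<1$ of $-b$ and $b$, respectively.
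\end{proof}

For the last proof we use the net theorem of \citet{blumer1989}. For a class of sets of VC dimension $V$ and $p_*\le1/2$, an i.i.d.\ sample of size $C(V\log(1/p_*)+\log(2/\delta))/p_*$ meets every set of probability at least $p_*$, except with probability $\delta$.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
The vectors $\phi_i=(h_i^L(z_k))_k$ are independent copies of $\phi=[G+b\1]_+$, where $G\sim\mathcal N(0,\Sigma)$ and $b\sim\mathcal N(0,1)$ are independent. Let $\omega=e_k-e_l$. Suppose that $u\ne0$ and $\Delta$ satisfy $u^\top\Delta\le0$ and $\omega^\top\Delta\ge\alpha\|\Delta\|>0$.

Taking inner products with $\Sigma^{-1/2}\Delta$ shows that the angle between $\Sigma^{1/2}u$ and $\Sigma^{1/2}\omega$ is at least $\alpha'=\alpha\sqrt{\lambda/(4\bar q)}$. Each of the events $u^\top G>0>\omega^\top G$ and $u^\top G<0<\omega^\top G$ thus has probability at least $\alpha'/(2\pi)$. Use the first if $u^\top\1\ge0$ and the second otherwise. Since $\omega^\top\1=0$, adding $b\1$ with $b\ge0$ preserves the chosen inequalities. Let $b_0^2=2\bar q\log(4\pi N/\alpha')$. Then $\min_kG_k\le-b_0$ has probability at most $\alpha'/(4\pi)$, and otherwise $\phi=G+b\1$ whenever $b\ge b_0$. Consequently
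\[
 \Pr\bigl\{(u^\top\phi)(\omega^\top\phi)<0\bigr\}\ge\frac{\alpha'}{4\pi}\Pr\{b\ge b_0\}\ge(\alpha\lambda/N)^{C(\bar q)} .
\]
These sets are Boolean combinations of a bounded number of half-spaces, so they form a class of VC dimension $O(N)$. With probability at least $1-\delta$, each of them contains some $\phi_i$.

Now fix $\mathcal I$ and $v$, and choose $k,l\in\mathcal I$ with $\omega^\top\Delta\ge\alpha\|\Delta\|$. By the preceding paragraph, no $u\ne0$ with $u^\top\Delta\le0$ has a nonnegative inner product with all the vectors $(\omega^\top\phi_i)\phi_i$. By separation, $\Delta$ lies in the interior of the cone they generate. Hence there are $c_i>0$ such that $\cK=\sum_ic_i\phi_i\phi_i^\top$ is positive definite and $\cK\omega=\Delta$.

Take $\rho_i=M\sqrt{c_i}$ in the last hidden layer, $\rho=1$ elsewhere, and $\eta=\tau M^{-2}$ with $\tau\le1/\|\cK\|$. Let $r^n\in\R^N$ be the training residual at step $n$, extended by zero outside $\mathcal I$. Suppose that $\tau\sum_{n'\le n}\|r^{n'}\|\le2\|\Delta\|/\lambda_{\min}(\cK)$. By \eqref{eq:rates}, for large $M$ the output weights remain bounded through the next step, and all other parameters stay within $O(M^{-2})$ of their initial values. Here constants may depend on the network and on $v$. That step changes the vector of predictions by
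\[
 \tau\cK r^n+O(\tau M^{-2}\|r^n\|).
\]
For large $M$ this gives $\|r^{n+1}\|\le(1-\tau\lambda_{\min}(\cK)/2)\|r^n\|$, so the assumed bound propagates and the parameters converge. The total change in the predictions is $\cK\Lambda+O(M^{-2})$, where $\Lambda=\tau\sum_nr^n$ is supported on $\mathcal I$. On $\mathcal I$ this change equals $\Delta=\cK\omega$. The principal submatrix of $\cK$ on $\mathcal I$ is invertible and $\omega$ is supported on $\mathcal I$, so $\Lambda=\omega+O(M^{-2})$. The total change at all $N$ points is therefore $\Delta+O(M^{-2})$.
\end{proof}

\end{document}
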